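# A necessary and sufficient constraint qualification for nonsmooth semi-infinite programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Lexicographic versions of the Abadie and Kuhn–Tucker constraint qualifications are introduced for systems of arbitrarily many locally Lipschitz inequalities in $\mathbb R^n$. The first holds at a feasible point if and only if every locally Lipschitz objective with a local minimum there satisfies the Karush–Kuhn–Tucker condition, with Clarke subdifferentials and finitely many multipliers. The cone generated by the active subgradients need not be closed. Under the second qualification, or under the first when the feasible set is semialgebraic or convex, the subgradient of the objective can be chosen to be both a limiting and a Michel–Penot subgradient.

**Keywords** Semi-infinite programming · Optimality condition · Constraint qualification · Iterated tangent cone · Limiting subdifferential

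## 1 Introduction

Semi-infinite programming deals with finitely many variables restricted by infinitely many inequalities. Such models are common in approximation, control and robust design; see [14]. We study the problem

$$\inf f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ \ i\in I,\quad x\in\mathbb R^n, \tag{SIP}$$

where $f,g_i:\mathbb R^n\to\mathbb R$ are locally Lipschitz and $I$ is any nonempty set. Let $P$ be the feasible set and $\partial_c$ the Clarke subdifferential. For $\bar x\in P$ put

$$I^{\bar x}:=\{i\in I\mid g_i(\bar x)=0\},\qquad Z(\bar x):=\bigcup_{i\in I^{\bar x}}\partial_cg_i(\bar x),\qquad K:=cone(Z(\bar x)).$$

The Karush–Kuhn–Tucker (KKT) condition at $\bar x$ asks for scalars $\lambda_i\ge0$, only finitely many of them nonzero, such that

$$0\in\partial_cf(\bar x)+\sum_{i\in I^{\bar x}}\lambda_i\partial_cg_i(\bar x). \tag{1}$$

Equivalently, $0\in\partial_cf(\bar x)+K$.

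For smooth objectives, the weakest constraint qualification (CQ) that guarantees (1) goes back to Gould and Tolle [8]: $K$ must contain the polar of the contingent cone to $P$ (see also [21, Theorem 6.11]). For convex problems the same role is played by the basic CQ, which says that $K$ contains the normal cone to $P$; see [3,13].

For locally Lipschitz data, Kanzi [10, Theorem 4.3] proved that the Kuhn–Tucker CQ (KTCQ) gives $0\in\partial_cf(\bar x)+\overline K$ at a minimizer. It therefore gives (1) when $K$ is closed, and an example in [10] shows that closedness cannot simply be omitted. The weaker Abadie CQ (ACQ) is treated in [11,12]. There are versions for the Michel–Penot subdifferential [4], for convexificators [9] and for tangential subdifferentials [22]. In this line of work, a closedness assumption is what leads from an Abadie-type condition to finitely many multipliers.

Another approach estimates the limiting normal cone to $P$. Such an estimate is assumed in [5], and is derived from conditions on the data in [17,18].

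We determine exactly when (1) is a necessary optimality condition for all locally Lipschitz objectives. The results are as follows.

- Condition (1) holds for every locally Lipschitz $f$ with a local minimum on $P$ at $\bar x$ **if and only if** a *lexicographic Abadie CQ* (LACQ) holds at $\bar x$ (Theorem 4.4). LACQ is strictly weaker than ACQ together with closedness of $K$, and strictly weaker than the basic CQ. When it fails, (1) already fails for a convex objective.
- Under a *lexicographic Kuhn–Tucker CQ*, the set $\partial_cf(\bar x)$ in (1) can be replaced by the intersection of the limiting and Michel–Penot subdifferentials (Theorem 4.5). Compared with [10, Theorem 4.3(b)], the hypothesis is strictly weaker and the conclusion is stronger.
- If $P$ is semialgebraic or convex, LACQ is necessary and sufficient for this stronger rule too (Corollary 4.6).

Closedness can be relaxed only when some active constraint is not Clarke regular. If all of them are regular, it is necessary (Corollary 4.8).

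Several of our tools come from earlier work. Gfrerer [7] used iterated tangent cones, and repeated linearization along critical directions, to refine M-stationarity for smooth mappings. Iterated directional derivatives are due to Nesterov [19]. Descending through nested faces of a cone is the idea behind facial reduction [2] and lexicographic separation [15]. Correcting a test objective by a term of higher order is the device of [8]. To our knowledge, the two qualifications and the characterization obtained from them are new.

Section 2 collects the background material. Section 3 defines the qualifications and compares them with known ones. Section 4 contains the optimality conditions, their converse, and examples showing their limits.

## 2 Notations and preliminaries

General references for this section are [6,20,21]. For $M\subseteq\mathbb R^n$, the symbols $\overline M$ and $cone(M)$ stand for the closure of $M$ and the smallest convex cone containing $M\cup\{0\}$. The polar cone is $M^0:=\{d\mid\langle z,d\rangle\le0\ \ \forall z\in M\}$, so that $\varnothing^0=\mathbb R^n$ and $M^{00}=\overline{cone(M)}$. We write $ri$ for the relative interior, $\mathbb B$ for the closed unit ball, and $e_1,\dots,e_n$ for the standard basis. A function $h$ is *invariant along* a subspace $V$ if $h(x+v)=h(x)$ for all $x\in\mathbb R^n$ and $v\in V$.

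**Definition 2.1** Let $M$ be closed and $x\in M$. The contingent cone and the cone of attainable directions are

$$T(M,x):=\Big\{d\ \Big|\ \liminf_{t\downarrow0}\frac{dist(x+td,M)}t=0\Big\},\qquad A(M,x):=\Big\{d\ \Big|\ \lim_{t\downarrow0}\frac{dist(x+td,M)}t=0\Big\}.$$

Both are taken to be empty if $x\notin M$.

These are closed cones, they increase with $M$, and $A(M,x)\subseteq T(M,x)$. The limiting normal cone is denoted by $N(M,x)$.

**Definition 2.2** Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz.

I: The Dini derivatives $\varphi^-(x;d)$ and $\varphi^+(x;d)$ are the lower and upper limits of $(\varphi(x+td)-\varphi(x))/t$ as $t\downarrow0$. When they agree, we write $\varphi'(x;d)$.

II: The Clarke and Michel–Penot derivatives are

$$\varphi^0(x;d):=\limsup_{y\to x,\ t\downarrow0}\frac{\varphi(y+td)-\varphi(y)}t,\qquad \varphi^\diamond(x;d):=\sup_{w}\ \limsup_{t\downarrow0}\frac{\varphi(x+tw+td)-\varphi(x+tw)}t.$$

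They are the support functions of the compact convex sets $\partial_c\varphi(x)$ and $\partial_\diamond\varphi(x)$. The function $\varphi$ is regular at $x$ if $\varphi'(x;\cdot)=\varphi^0(x;\cdot)$.

III: We write $\xi\in\hat\partial\varphi(x)$ if $\varphi(y)\ge\varphi(x)+\langle\xi,y-x\rangle+o(\|y-x\|)$. The limiting subdifferential $\partial\varphi(x)$ consists of the limits of sequences $\xi_k\in\hat\partial\varphi(x_k)$ with $x_k\to x$.

IV: Following [19], $\varphi$ is lexicographically smooth at $x$ if, for every finite sequence $v_1,\dots,v_k$, the functions $\varphi_0:=\varphi'(x;\cdot)$ and $\varphi_j:=\varphi_{j-1}'(v_j;\cdot)$ are all defined on $\mathbb R^n$.

The Dini derivatives are Lipschitz and positively homogeneous in $d$. Convex functions, $C^1$ functions and their compositions are lexicographically smooth [19]. So are locally Lipschitz semialgebraic functions, since their directional derivatives exist and are again semialgebraic.

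We shall use the following known facts.

**Theorem 2.3** ([6,16,21]) *Let $\varphi$ and $\psi$ be locally Lipschitz.*

a: *$\varphi^+\le\varphi^\diamond\le\varphi^0$, and $\partial\varphi(x)\cup\partial_\diamond\varphi(x)\subseteq\partial_c\varphi(x)$. For convex $\varphi$, all three sets equal the subdifferential of convex analysis.*

b: *The mapping $\partial\varphi$ is locally bounded and has closed graph, and $\partial(\varphi+\psi)(x)\subseteq\partial\varphi(x)+\partial\psi(x)$.*

c: *If $x$ is a local minimizer of $\varphi$ on a closed set $M$, then $0\in\partial\varphi(x)+N(M,x)$.*

**Theorem 2.4** ([1,7,20,21])

a: *If $L$ is a closed convex cone and $u\in L$, then $N(L,0)=L^0$ and $A(L,u)=T(L,u)=(L^0\cap u^\perp)^0$.*

b: *If $C$ is a nonempty convex cone, then $ri\,C\ne\varnothing$ and $ri\,C+\overline C\subseteq C$.*

c: *If $S$ is a closed cone, $u\in S$, and $V$ is a subspace with $S+V=S$, then $T(S,u)+V+\mathbb Ru=T(S,u)$.*

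d: *If a closed set $M$ is convex (respectively, semialgebraic), then $A(M,x)=T(M,x)$, and this cone is convex (respectively, semialgebraic).*

Part (b) follows from [20, Theorems 6.1 and 6.2], and part (c) is [7, Lemma 5]. The semialgebraic case of (d) follows from the Tarski–Seidenberg theorem and the existence of one-sided limits of bounded semialgebraic functions of one variable.

The next lemma is also essentially known; for sets, compare [21, Proposition 6.27]. We include a proof.

**Lemma 2.5** *Let $\varphi$ be locally Lipschitz, $x\in\mathbb R^n$, and $h:=\varphi^-(x;\cdot)$.*

a: *$\partial h(0)\subseteq\partial\varphi(x)\cap\partial_\diamond\varphi(x)$.*

b: *If $x$ is a local minimizer of $\varphi$ on a closed set $M$, then $h\ge0$ on $A(M,x)$ and $\varphi^+(x;\cdot)\ge0$ on $T(M,x)$.*

c: *If $\varphi$ is positively homogeneous, then $\partial h(0)\subseteq\partial\varphi(0)$. If, moreover, $\varphi(x)=0$ and $\varphi$ is invariant along $V$, then $h$ is invariant along $V+\mathbb Rx$.*

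*Proof* (a): The set on the right is closed. It is therefore enough to show that it contains every $\xi\in\hat\partial h(d)$, for every $d$. The definitions give $h(d+\tau w)-h(d)\le\tau\varphi^\diamond(x;w)$ for $\tau>0$. Hence $\langle\xi,w\rangle\le\varphi^\diamond(x;w)$ for all $w$, that is, $\xi\in\partial_\diamond\varphi(x)$.

Fix $\varepsilon>0$ and put $\theta(w):=\varepsilon\|w-d\|-\langle\xi,w-d\rangle$. There is $r>0$ such that $d$ is the only minimizer of $h+\theta$ on $d+r\mathbb B$. Choose $t_k\downarrow0$ so that the functions

$$q_k(w):=\frac{\varphi(x+t_kw)-\varphi(x)}{t_k}$$

satisfy $q_k(d)\to h(d)$, and let $w_k$ minimize $q_k+\theta$ on $d+r\mathbb B$. Then $q_k(w_k)+\theta(w_k)\le q_k(d)$, and the $q_k$ have a common Lipschitz constant on this ball. So every cluster point $w$ of $(w_k)$ satisfies $h(w)+\theta(w)\le h(d)$, and therefore $w_k\to d$.

For large $k$ the point $w_k$ is interior to the ball, and Theorem 2.3 gives

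$$\xi\in\partial\varphi(x+t_kw_k)+\varepsilon\mathbb B.$$

Letting $k\to\infty$ and then $\varepsilon\downarrow0$, we obtain $\xi\in\partial\varphi(x)$.

(b): Let $\ell$ be a Lipschitz constant of $\varphi$ near $x$. Comparing $x+td$ with a nearest point of $M$ shows that $\varphi(x+td)-\varphi(x)\ge-\ell\,dist(x+td,M)$ for small $t>0$. Both claims follow.

(c): Homogeneity gives $\partial\varphi(x)=\partial\varphi(\tau x)$ for $\tau>0$. Thus $\partial\varphi(x)\subseteq\partial\varphi(0)$, and (a) applies. Under the additional assumptions, let $v\in V$, $s\in\mathbb R$ and $t':=t/(1+ts)$. For small $t>0$,

$$\frac{\varphi(x+t(d+sx+v))}t=\frac{\varphi(x+t'd)}{t'}.$$

Taking lower limits gives $h(d+sx+v)=h(d)$. □

## 3 Constraint qualifications

From now on, $\bar x\in P$ is fixed and $Z:=Z(\bar x)$. The known conditions that we compare are

$$\text{ACQ: }Z^0\subseteq T(P,\bar x),\qquad\text{KTCQ: }Z^0\subseteq A(P,\bar x),\qquad\text{BCQ: }N(P,\bar x)\subseteq K.$$

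The last one is the basic CQ. The limiting CQ of [5], for problems without an abstract constraint set, implies it.

The polar $Z^0$ cannot distinguish $K$ from $\overline K$. Finite sequences of directions can. For an ordered orthonormal system $(u_1,\dots,u_m)$, $1\le m\le n$, put

$$E_0:=\mathbb R^n,\qquad E_j:=\{u_1,\dots,u_j\}^\perp,\qquad K_j:=K\cap E_j,$$

and define recursively

$$T_0:=T(P,\bar x),\quad T_j:=T(T_{j-1},u_j),\qquad\quad A_0:=A(P,\bar x),\quad A_j:=A(A_{j-1},u_j).$$

**Definition 3.1** The system $(u_1,\dots,u_m)$ is a *lexicographic direction* at $\bar x$ if, for each $z\in Z$, the list $\langle z,u_1\rangle,\dots,\langle z,u_m\rangle$ either vanishes or has a negative first nonzero entry.

This property of $z$ is preserved by nonnegative combinations. Hence $Z$ may be replaced by $K$, and the definition is equivalent to

$$u_j\in K_{j-1}^0,\qquad j=1,\dots,m. \tag{2}$$

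Initial segments of a lexicographic direction are again lexicographic directions.

**Definition 3.2** The constraint system satisfies

(a) the *lexicographic Abadie CQ* (LACQ) at $\bar x$, if $u_m\in T_{m-1}$ for every lexicographic direction $(u_1,\dots,u_m)$;

(b) the *lexicographic Kuhn–Tucker CQ* (LKTCQ) at $\bar x$, if $u_m\in A_{m-1}$ for every lexicographic direction $(u_1,\dots,u_m)$.

Restricted to $m=1$, these conditions are ACQ and KTCQ. Since $A_j\subseteq T_j$ by induction, LKTCQ implies LACQ. By Theorem 2.4(d), the two are equivalent when $P$ is convex or semialgebraic.

**Theorem 3.3** *Let $C\subseteq K$ be a closed convex cone containing $0$. If $C^0\subseteq T(P,\bar x)$, then LACQ holds at $\bar x$. If $C^0\subseteq A(P,\bar x)$, then LKTCQ holds at $\bar x$.*

*Proof* Let $(u_1,\dots,u_m)$ be a lexicographic direction. Write $S_j$ for $T_j$ in the first case and for $A_j$ in the second, and let $C_j:=C\cap E_j$. By assumption, $C_0^0\subseteq S_0$. If $C_{j-1}^0\subseteq S_{j-1}$, then (2) gives

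$$u_j\in K_{j-1}^0\subseteq C_{j-1}^0\subseteq S_{j-1}.$$

Since $C_{j-1}$ is closed, Theorem 2.4(a) yields

$$S_j\supseteq A(C_{j-1}^0,u_j)=(C_{j-1}\cap u_j^\perp)^0=C_j^0.$$

By induction, $u_m\in S_{m-1}$. □

Taking $C=K$ when $K$ is closed, we arrive at the following diagram.

$$\begin{array}{ccccc}
\text{KTCQ}+K\text{ closed}&\Longrightarrow&\text{LKTCQ}&\Longrightarrow&\text{KTCQ}\\
\Downarrow&&\Downarrow&&\Downarrow\\
\text{ACQ}+K\text{ closed}&\Longrightarrow&\text{LACQ}&\Longrightarrow&\text{ACQ}
\end{array}$$

BCQ also implies LACQ, as will follow from Theorems 2.3(c) and 4.4. In the next example LKTCQ holds, although $K$ is not closed, BCQ fails, and no cone $C$ as in Theorem 3.3 exists.

*Example* Let $n=3$, $I=(0,1]$, $\bar x=0$, and

$$g_t(x):=tx_2-t^2x_1-|x_3|,\qquad t\in I.$$

Every constraint is active, and $P$ is a closed cone, so $T_0=A_0=P$. We have

$$Z=\{(-t^2,t,s)\mid t\in I,\ |s|\le1\},\qquad Z^0=\{d\mid d_3=0,\ d_2\le\min\{0,d_1\}\}\subseteq P.$$

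To check LKTCQ, let $u_1=(d_1,d_2,0)\in Z^0$ be a unit vector. Once some $A_j$ equals $\mathbb R^3$, nothing remains to be checked. There are three cases.

- If $d_2<\min\{0,d_1\}$, then $u_1$ is interior to $P$, so $A_1=\mathbb R^3$.
- Let $u_1=e_1$. For $w$ with $w_3\ne0$ and small $\tau>0$,
$$\sup_{t\in I}g_t(e_1+\tau w)\le\frac{\tau^2w_2^2}{4(1+\tau w_1)}-\tau|w_3|<0.$$
Hence $w\in A_1$. As $A_1$ is closed, $A_1=\mathbb R^3$.
- Let $d_1=d_2<0$. Near $u_1$, the set $P$ contains the half-space $H:=\{x\mid x_2\le x_1\}$, so $A_1\supseteq H$. A second direction has the form $u_2=(a,-a,c)$ and satisfies $\langle(-1,1,s),u_2\rangle\le0$ for $|s|\le1$. Thus $2a\ge|c|$, which forces $a>0$. So $u_2$ is interior to $H$, and $A_2=\mathbb R^3$.

Therefore LKTCQ holds.

Every nonzero element of $K$ has a negative first coordinate, whereas $\pm e_3\in\overline K$. Hence $K$ is not closed. If $C\subseteq K$ is a closed convex cone, compactness of its unit sphere gives $e_1+\varepsilon e_2\in C^0$ for small $\varepsilon>0$. This vector is not in $P$, so $C^0\not\subseteq T_0$. In particular, replacing the sets $\partial_cg_t(0)$ by subsets cannot produce ACQ together with closedness.

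Finally, for $0<t<1$ and $\tau>0$, the set $P$ coincides near $\tau(1,2t,t^2)$ with $\{x\mid x_2^2/(4x_1)\le x_3\}$. Its normal there is $(-t^2,t,-1)$. Letting $\tau,t\downarrow0$, we get $-e_3\in N(P,0)\setminus K$. So BCQ fails.

**Remark 3.4** Definitions 3.1 and 3.2 make sense for any set $Z\subseteq\mathbb R^n$. Theorem 3.3, Lemmas 4.1–4.3 and Theorems 4.4 and 4.5 use only that $P$ is closed and that $K=cone(Z)$. They therefore remain valid when $Z$ is built from Michel–Penot subdifferentials or convexificators of the constraints, or when $Z$ is replaced by $\overline K$.

## 4 Necessary optimality conditions

We state the optimality conditions in the form $0\in D+K$, where $D$ is a set of subgradients of the objective. By Carathéodory's theorem and the convexity of the sets $\partial_cg_i(\bar x)$, this means that

$$0\in D+\sum_{i\in I^{\bar x}}\lambda_i\partial_cg_i(\bar x)$$

for some $\lambda_i\ge0$, at most $n$ of which are nonzero.

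The first lemma produces the multipliers. The other two are needed for the converse.

**Lemma 4.1** *Let $h:\mathbb R^n\to\mathbb R$ be Lipschitz and positively homogeneous. Assume one of the following:*

(α) *LKTCQ holds at $\bar x$, and $h\ge0$ on $A(P,\bar x)$;*

(β) *LACQ holds at $\bar x$, $h\ge0$ on $T(P,\bar x)$, and $h$ is lexicographically smooth at $0$.*

*Then $0\in\partial h(0)+K$.*

*Proof* Write $S_j$ for $A_j$ in case (α) and for $T_j$ in case (β). We construct a lexicographic direction $(u_1,\dots,u_j)$, empty if $j=0$, and Lipschitz positively homogeneous functions $h_j$ such that

$$h_j\ge0\text{ on }S_j,\qquad h_j\text{ is invariant along }E_j^\perp,\qquad\partial h_j(0)\subseteq\partial h(0). \tag{3}$$

For $j=0$ take $h_0:=h$. Suppose that stage $j$ has been reached, and put $L_j:=K_j^0\cap E_j$. For every unit vector $u\in L_j$, the system $(u_1,\dots,u_j,u)$ is a lexicographic direction by (2). The CQ gives $u\in S_j$, and hence $h_j(u)\ge0$. Two cases are possible.

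• *There is a unit vector $u\in L_j$ with $h_j(u)=0$.* Then $u$ minimizes $h_j$ on $S_j$. Set

$$u_{j+1}:=u,\qquad h_{j+1}:=h_j^-(u;\cdot).$$

In case (β), lexicographic smoothness gives $h_{j+1}=h_j'(u;\cdot)=h_j^+(u;\cdot)$. In both cases Lemma 2.5(b) shows that $h_{j+1}\ge0$ on $S_{j+1}$. The other two properties in (3) follow from Lemma 2.5(c). We pass to stage $j+1$.

• *The function $h_j$ is positive at every unit vector of $L_j$.* This case occurs at the latest for $j=n$, because $L_n=\{0\}$. By compactness there is $c>0$ with $h_j(d)\ge c\|d\|$ on $L_j$. Since $K_j$ is a convex cone, we can choose $z_0\in ri\,K_j$ with $\|z_0\|\le c$. Then

$$h_j(d)+\langle z_0,d\rangle\ge0 \tag{4}$$

for all $d\in L_j$. Both terms are invariant along $E_j^\perp$, and $K_j^0=L_j+E_j^\perp$. So (4) holds on $K_j^0$, with equality at $d=0$. Theorems 2.3(b,c) and 2.4(a,b), together with (3), give

$$0\in\partial h_j(0)+z_0+\overline{K_j}\subseteq\partial h_j(0)+K_j\subseteq\partial h(0)+K.$$

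□

**Lemma 4.2** *Let $S$ be a closed set containing $0$. Let $h$ be Lipschitz with constant $\ell>0$, positively homogeneous, and nonnegative on $T(S,0)$. Then there is a sublinear function $\rho:\mathbb R^2\to[0,\infty)$, nondecreasing in its second argument, such that*

a: *$h(y)+\rho(1,\|y\|)\ge0$ for all $y\in S$;*

b: *$\rho(s,r)\ge\ell r$ whenever $s\le0\le r$;*

c: *$\rho(1,0)=0$, and $\rho(s,r)=o(r)$ as $s\to1$ and $r\downarrow0$.*

*Proof* For each integer $k\ge1$ there is $\delta_k\in(0,1/k]$ such that

$$h(y)\ge-2^{-k}\ell\|y\|\qquad\text{for all }y\in S\text{ with }\|y\|\le2\delta_k.$$

Otherwise, normalizing a sequence of violating points that tends to $0$ would give $d\in T(S,0)$ with $h(d)<0$. Define

$$\rho(s,r):=2\ell\sum_{k=1}^\infty2^{-k}\max\{r-\delta_ks,\,0\}.$$

This function is finite, nonnegative, sublinear and nondecreasing in $r$. It satisfies (b), and $\rho(1,0)=0$.

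Given $q\in\mathbb N$, the first $q$ terms vanish near $(1,0)$. For $s,r\ge0$, the remaining terms contribute at most $2^{1-q}\ell r$. This proves (c).

To prove (a), let $0\ne y\in S$. Let $p$ be the largest $k$ with $\|y\|\le2\delta_k$, and put $p:=0$ if there is none. In either case $h(y)\ge-2^{-p}\ell\|y\|$. For $k>p$ we have $\|y\|-\delta_k>\|y\|/2$. Consequently,

$$\rho(1,\|y\|)\ge\ell\|y\|\sum_{k>p}2^{-k}=2^{-p}\ell\|y\|.$$

□

**Lemma 4.3** *If LACQ fails at $\bar x$, then there is a convex Lipschitz function $f:\mathbb R^n\to\mathbb R$ that attains its minimum over $P$ at $\bar x$ and satisfies $0\notin\partial f(\bar x)+K$.*

*Proof* Take a lexicographic direction $(u_1,\dots,u_m)$ of least length with $u_m\notin T_{m-1}$. Then $u_j\in T_{j-1}$ for $j<m$, so $T_0,\dots,T_{m-1}$ are nonempty closed cones. Let $\Pi_j$ be the orthogonal projection onto $E_j$. By Theorem 2.4(c) and induction, $T_j+E_j^\perp=T_j$. Hence

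$$\Pi_jT_j\subseteq T_j,\qquad j=0,\dots,m-1. \tag{5}$$

For $j=m-1,\dots,0$ we construct finite sublinear functions $h_j$ with

$$h_j=h_j\circ\Pi_j,\qquad h_j\ge0\text{ on }T_j,\qquad\partial h_j(0)\cap(-K)=\varnothing. \tag{6}$$

The first of these properties implies $\partial h_j(0)\subseteq E_j$. The argument has three steps.

• *The function $h_{m-1}$.* Put $\delta:=dist(u_m,T_{m-1})>0$ and

$$h_{m-1}(x):=\|\Pi_mx\|-\delta\langle u_m,x\rangle.$$

The first property in (6) is clear. Let $x\in T_{m-1}$ and $s:=\langle u_m,x\rangle$. If $s\le0$, then $h_{m-1}(x)\ge0$. If $s>0$, then (5) gives $u_m+s^{-1}\Pi_mx\in T_{m-1}$. So $\|\Pi_mx\|\ge\delta s$, and again $h_{m-1}(x)\ge0$.

Every $\xi\in\partial h_{m-1}(0)$ lies in $E_{m-1}$ and satisfies $\langle\xi,u_m\rangle\le-\delta$. By (2), $-\xi\notin K$.

• *From $h_j$ to $h_{j-1}$, for $1\le j\le m-1$.* Apply Lemma 4.2 to $h_j$ and $S:=T_{j-1}-u_j$, for which $T(S,0)=T_j$. With the resulting $\rho$, set

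$$h_{j-1}(x):=h_j(x)+\rho\big(\langle u_j,x\rangle,\|\Pi_jx\|\big).$$

This function is sublinear, because $\rho$ is sublinear and nondecreasing in its second argument. It depends only on $\Pi_{j-1}x$.

Let $x\in T_{j-1}$, $s:=\langle u_j,x\rangle$ and $y:=\Pi_jx$. Then $h_{j-1}(x)=h_j(y)+\rho(s,\|y\|)$. If $s\le0$, this is nonnegative by Lemma 4.2(b). If $s>0$, then (5) gives $y/s\in S$, and it is nonnegative by Lemma 4.2(a) and homogeneity.

Suppose that $\xi\in\partial h_{j-1}(0)\cap(-K)$. Then $-\xi\in K_{j-1}$, so $\langle\xi,u_j\rangle\ge0$ by (2). Also $\langle\xi,u_j\rangle\le h_{j-1}(u_j)=0$. Hence $\langle\xi,u_j\rangle=0$. Using the invariance of $h_j$ along $u_j$ and Lemma 4.2(c), we get, for every $d$,

$$t\langle\xi,d\rangle=\langle\xi,u_j+td\rangle\le h_{j-1}(u_j+td)=t\,h_j(d)+o(t)\qquad(t\downarrow0).$$

Thus $\xi\in\partial h_j(0)\cap(-K)$, contrary to (6). So $h_{j-1}$ has all three properties.

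• *The objective.* Apply Lemma 4.2 to $h_0$ and $S:=P-\bar x$, and put

$$f(x):=h_0(x-\bar x)+\rho(1,\|x-\bar x\|).$$

This function is convex and Lipschitz, and $f\ge0=f(\bar x)$ on $P$. By Lemma 4.2(c), $f'(\bar x;\cdot)=h_0$. Hence $\partial f(\bar x)=\partial h_0(0)$, which does not meet $-K$. □

We come to the main theorems. Let $\mathcal F(\bar x)$ denote the set of locally Lipschitz functions $f:\mathbb R^n\to\mathbb R$ for which $\bar x$ is a local solution of (SIP).

**Theorem 4.4** (KKT condition) *For $\bar x\in P$, the following statements are equivalent.*

(i) *LACQ holds at $\bar x$.*

(ii) *For every $f\in\mathcal F(\bar x)$ and every finite sublinear function $p\ge f^+(\bar x;\cdot)$, one has $0\in\partial p(0)+K$.*

(iii) *For every $f\in\mathcal F(\bar x)$, one has $0\in\partial_\diamond f(\bar x)+K$.*

(iv) *For every $f\in\mathcal F(\bar x)$, one has $0\in\partial_cf(\bar x)+K$; that is, (1) holds.*

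(v) *For every $f\in\mathcal F(\bar x)$ that is lexicographically smooth at $\bar x$, one has*

$$0\in\big(\partial f(\bar x)\cap\partial_\diamond f(\bar x)\big)+K. \tag{7}$$

(vi) *For every convex Lipschitz $f$ attaining its minimum over $P$ at $\bar x$, one has $0\in\partial f(\bar x)+K$.*

*Proof* (i)⇒(ii): By Lemma 2.5(b), $p\ge0$ on $T(P,\bar x)$. Being convex, $p$ is lexicographically smooth. Apply Lemma 4.1(β) to $p$.

(ii)⇒(iii)⇒(iv)⇒(vi): Take $p=f^\diamond(\bar x;\cdot)$ and use Theorem 2.3(a).

(i)⇒(v): The function $h:=f'(\bar x;\cdot)$ is lexicographically smooth at $0$. It is nonnegative on $T(P,\bar x)$ by Lemma 2.5(b). Lemma 4.1(β) gives $0\in\partial h(0)+K$, and Lemma 2.5(a) gives (7).

(v)⇒(vi): Convex functions are lexicographically smooth.

(vi)⇒(i): This is Lemma 4.3. □

Statement (ii) covers bounded upper semi-regular convexificators and tangential subdifferentials of a locally Lipschitz objective. One takes for $p$ the support function of the set in question.

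**Theorem 4.5** (KKT condition) *If LKTCQ holds at $\bar x$, then (7) holds for every $f\in\mathcal F(\bar x)$.*

*Proof* By Lemma 2.5(b), the function $h:=f^-(\bar x;\cdot)$ is nonnegative on $A(P,\bar x)$. Apply Lemma 4.1(α) and Lemma 2.5(a). □

By Theorem 3.3, Theorem 4.5 contains [10, Theorem 4.3(b)]. It also applies to the example of Sect. 3, where that result does not. In that example the objective $f(x)=x_3$ satisfies $0\in\nabla f(0)+\overline K$ but violates (7), so Theorem 4.5 excludes a point that the condition with $\overline K$ accepts.

**Corollary 4.6** *Let $P$ be semialgebraic or convex. Then (7) holds for every $f\in\mathcal F(\bar x)$ if and only if LACQ holds at $\bar x$.*

*Proof* For such $P$, LACQ and LKTCQ coincide. Use Theorem 4.5 and the implication (v)⇒(i) of Theorem 4.4. □

The next corollary sharpens [10, Theorem 4.3(a)].

**Corollary 4.7** *The inclusion $0\in\partial_cf(\bar x)+\overline K$ holds for every $f\in\mathcal F(\bar x)$ if and only if ACQ holds at $\bar x$. Under KTCQ, every $f\in\mathcal F(\bar x)$ satisfies*

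$$0\in\big(\partial f(\bar x)\cap\partial_\diamond f(\bar x)\big)+\overline K.$$

*Proof* Replace $Z$ by $\overline K$, as in Remark 3.4. The polar $Z^0$ does not change. By Theorem 3.3, LACQ and LKTCQ then reduce to ACQ and KTCQ. Apply Theorems 4.4 and 4.5. □

**Corollary 4.8** *Suppose that $g_i$ is regular at $\bar x$ for every $i\in I^{\bar x}$. Then LACQ holds at $\bar x$ if and only if ACQ holds at $\bar x$ and $K$ is closed.*

*Proof* The "if" part follows from Theorem 3.3. Conversely, LACQ implies ACQ. Regularity gives $T(P,\bar x)\subseteq Z^0$ by [10, Theorem 3.3]. Hence, for $v\in\overline K$, the linear function $-\langle v,\cdot\rangle$ is nonnegative on $T(P,\bar x)$. Lemma 4.1(β) yields $v\in K$. □

The following example shows that lexicographic directions of full length $n$ are needed in Definition 3.2. It also shows that the convex functions in Theorem 4.4(vi) cannot be replaced by maxima of finitely many $C^1$ functions.

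*Example* Let $n\ge3$, $\bar x=0$, $\gamma(t):=(1,t,\dots,t^{n-1})$, and

$$Q:=\{x\mid x_n\le0\}\cup\{s\gamma(t)\mid s\ge0,\ 0\le t\le1\}.$$

Let $C$ be the convex cone consisting of $0$ and all vectors whose first nonzero coordinate is negative. Consider the constraints

$$\tfrac12dist(y,Q)-\|x-y\|\le0\quad(y\notin Q),\qquad\quad\min\{0,\langle z,x\rangle\}\le0\quad(z\in C).$$

The first family is inactive at $0$ and defines $Q$. The second is active and holds everywhere, and its Clarke subdifferentials at $0$ are the segments $[0,z]$. Thus $P=Q$ and $K=C$.

The lexicographic directions are exactly $(e_1,\dots,e_m)$, $1\le m\le n$. We have $T_0=Q$. For $x=s\gamma(t)$ near $e_1$, the relation $x_n=t^{n-2}x_2$ gives $x_n=o(\|x-e_1\|)$. It follows that

$$T_1=\dots=T_{n-1}=\{d\mid d_n\le0\}.$$

So $e_m\in T_{m-1}$ for all $m<n$, but $e_n\notin T_{n-1}$. By Lemma 4.3, condition (1) fails for some convex objective.

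Nevertheless, (1) holds for every $f\in\mathcal F(0)$ such that $\partial_cf(0)$ is a polytope. Otherwise no vertex of this polytope would lie in $-C$, so each vertex would have a negative first nonzero coordinate. Then $f^0(0;\gamma(t))<0$ for small $t>0$. Since $\gamma(t)\in T_0$, this contradicts Lemma 2.5(b).

The last example shows that LACQ alone does not give (7) for arbitrary $P$ and $f$.

*Example* On $\mathbb R^2$, in polar coordinates, let $f(0):=0$ and $f:=r\cos\psi$, where $\psi:=\theta-\ln r$. Away from the origin,

$$\|\nabla f\|^2=(\cos\psi+\sin\psi)^2+\sin^2\psi$$

lies between two positive constants. In particular $f$ is Lipschitz. Moreover, $f^-(0;d)=-\|d\|$, so $\hat\partial f(0)=\varnothing$. Therefore $0\notin\partial f(0)$.

Take the single $C^1$ constraint $g:=(\min\{f,0\})^2\le0$ and $\bar x=0$. Then $P=\{f\ge0\}$, $f\in\mathcal F(0)$ and $K=\{0\}$. Every ray from the origin contains nonzero points of $P$ arbitrarily close to $0$, so $T(P,0)=\mathbb R^2$. LACQ holds by Theorem 3.3, but (7) fails.

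**Remark 4.9** Two restrictions should be kept in mind. First, LACQ is the weakest CQ for the class of *all* locally Lipschitz objectives. Smaller classes may need less. For strictly differentiable objectives, which are those of [10, Theorem 4.4], the exact condition is the classical inclusion $T(P,\bar x)^0\subseteq K$. Second, the constraints enter (7) through a convex cone. We make no claim about rules, such as that of [5], in which their subdifferentials are also left nonconvex.
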